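# Late to Agree: A Cube-Root Law for the Delay of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geerts, Mazowiecki and Pérez argued that graph convolutional networks (GCNs) simulate the Weisfeiler-Lehman (WL) algorithm step by step once the features of each vertex are weighted by a trade-off parameter $p$. We show that the simulation needs extra layers, and we determine how many. For every rational $0<p<1$, the worst-case delay on $n$-vertex graphs is $n^{1/3+o(1)}$. The lower bound holds for all widths, weights and activation functions, already for telling apart two vertices of different degrees. For general $p$ we obtain a trichotomy. The delay is infinite if $p$ is an integer combination of square roots of integers, finite but unbounded if $p$ is any other rational combination of them, and exactly one otherwise.

## 1 Introduction

The WL algorithm is the usual yardstick for the distinguishing power of graph neural networks. Networks that sum the features of neighbours match it with one layer per round [3, 4]. The GCNs of Kipf and Welling [2] also normalise by degrees, and this changes the timing. Geerts, Mazowiecki and Pérez [1] proved that GCNs are at most one step *ahead* of WL and that plain GCNs can fail to simulate it. As a remedy they considered

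$$\mathbf L^{(t)}=\sigma\Bigl((\mathbf D+\mathbf I)^{-1/2}(\mathbf A+p\mathbf I)(\mathbf D+\mathbf I)^{-1/2}\mathbf L^{(t-1)}\mathbf W^{(t)}+\mathbf B^{(t)}\Bigr),\tag{1}$$

with a trade-off parameter $0\le p\le1$ of the kind proposed in [2, 5]. They state that a suitable $p$, depending on the graph, gives a step-by-step simulation. Without normalisation, they show that every $0<p<1$ works on every graph. This suggests an improvement: does a fixed value such as $p=1/2$ also work in (1)? If not, how far *behind* WL can the network be?

Later work does not appear to address this. Geerts and Reutter [6] recover the one-step upper bound in a general framework. Simulations for sum aggregation have been reduced to dimension one [7, 8], and their existence with rational weights has been linked to Schanuel's conjecture [9]. Dehmamy et al. [10] observe that the row-normalised matrix $\mathbf D^{-1}\mathbf A$ hides degrees. For (1) with $p<1$, we find that degrees can always be recovered, but that this may take polynomially many layers.

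**Contributions.** Our results are the following (see Theorems 4.1 and 5.1 and Corollary 4.4).

(i) For every rational $0<p<1$, there are unlabelled $n$-vertex graphs on which (1) needs $n^{1/3-o(1)}$ layers to match the *first* round of WL.

(ii) The exponent is optimal: $O(n^{1/3}\log^{10/3}n)$ extra layers suffice for all labelled graphs and all rounds.

(iii) We classify the real $p\in[0,1]$ for which the delay is bounded, and those for which it is finite. For rational $p$ depending on $n$, constant delay takes $\Theta(\log n)$ bits.

(iv) On one 68-vertex forest, no $p$ gives delay zero. This corrects the statement about (1) in [1]. A delay of one is the best possible replacement.

**Structure of the paper.** Section 2 fixes notation and Section 3 defines the delay. Section 4 proves the classification and the upper bound. Section 5 proves the cube-root lower bound, and Section 6 concludes.

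## 2 Preliminaries

**Square roots.** Let $\mathbb K_{\mathbb Q}$ and $\mathbb K_{\mathbb Z}$ consist of the rational and the integer linear combinations of square roots of positive integers, respectively. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ [11]. So each element of the field $\mathbb K_{\mathbb Q}$ is uniquely a sum of *components* $c_s\sqrt s$, with $c_s\in\mathbb Q$ and $s$ squarefree. It lies in $\mathbb K_{\mathbb Z}$ exactly when every component has an integer square. For a prime $l$, we fix an extension $\operatorname{val}_l$ of the $l$-adic valuation to $\mathbb K_{\mathbb Q}$.

**Labelled graphs.** Graphs are simple and undirected, and input graphs have no isolated vertices. We write $\mathbf A$ for the adjacency matrix, $d_v$ for the degree of $v$, and $\mathbf D$ for the diagonal degree matrix. Put

$$y_v=\sqrt{1+d_v},\qquad \mathbf Y=\operatorname{diag}(\mathbf y),\qquad \mathbf M=\mathbf Y^{-1}(\mathbf A+p\mathbf I)\mathbf Y^{-1},\qquad\theta=1-p.$$

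A labelling partitions the vertices into *classes*, and a matrix labels vertices by its rows. We write $\boldsymbol\ell\sqsubseteq\boldsymbol\ell'$ if $\boldsymbol\ell_v=\boldsymbol\ell_w$ implies $\boldsymbol\ell'_v=\boldsymbol\ell'_w$, and $\equiv$ if both directions hold. The labelling by degrees is $\mathbf d$. The input labelling $\boldsymbol\nu$ is one-hot encoded. The space of real vectors that are constant on the classes of $\boldsymbol\ell$ is $F(\boldsymbol\ell)$. Unmarked norms are Euclidean.

**Weisfeiler-Lehman labelling.** The labelling $\mathrm{WL}(\boldsymbol\ell)$ assigns to $v$ its label $\boldsymbol\ell_v$ together with the multiset of labels of its neighbours. After $t$ rounds the WL algorithm has computed $\mathrm{WL}^t(\boldsymbol\nu)$.

## 3 Measuring the delay of GCNs

A *$p$-GCN* is a network of the form (1) with $\mathbf L^{(0)}=\boldsymbol\nu$. Its widths, real weights and entrywise activation $\sigma$ are arbitrary. Each bias matrix has identical rows.

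**Definition 3.1.** The *delay* of $p$ on $(G,\boldsymbol\nu)$ is the least $k\in\mathbb N$ such that, for every $T$, some $p$-GCN satisfies $\mathbf L^{(t+k)}\sqsubseteq\mathrm{WL}^t(\boldsymbol\nu)$ for all $0\le t\le T$. It is $\infty$ if there is no such $k$. We denote by $\delta_p(n)$ the largest delay on labelled graphs with at most $n$ vertices.

This is the comparison of [1, Definition 4.3] with $g(t)=t+k$. As there, the network may depend on the graph.

To eliminate the weights, let $\Gamma(\boldsymbol\ell)$ label $v$ by the tuple of numbers $(\mathbf M\mathbf 1_C)_v$, where $C$ ranges over the classes of $\boldsymbol\ell$. The map $\Gamma$ preserves $\sqsubseteq$, and $\mathbf MF(\boldsymbol\ell)\subseteq F(\Gamma(\boldsymbol\ell))$. Put $\boldsymbol\gamma^{(t)}=\Gamma^t(\boldsymbol\nu)$.

**Lemma 3.2.** *Every $p$-GCN satisfies $\boldsymbol\gamma^{(t)}\sqsubseteq\mathbf L^{(t)}$ for all $t$. Some $p$-GCN with ReLU activation satisfies $\boldsymbol\gamma^{(t)}\equiv\mathbf L^{(t)}$ for all $t$.*

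*Proof.* By induction, the columns of $\mathbf L^{(t)}$ lie in $F(\boldsymbol\gamma^{(t)})$. This proves the first claim.

For the second we use the triangular construction of [3] and [1, Lemma 5.10]. Suppose that $\mathbf L^{(t-1)}\equiv\boldsymbol\gamma^{(t-1)}$ and that its distinct rows are linearly independent. Choose $\mathbf U$ so that the columns of $\mathbf L^{(t-1)}\mathbf U$ are the class indicators. For a generic positive vector $\mathbf z$, the vector $\mathbf M\mathbf L^{(t-1)}\mathbf U\mathbf z$ takes distinct values $c_1>\dots>c_m>0$ on the classes of $\boldsymbol\gamma^{(t)}$.

Take $\mathbf W^{(t)}=\mathbf U\mathbf z\,(1/c_1,\dots,1/c_m)$ and constant bias $-q$, where $q<1$ exceeds all $c_{i+1}/c_i$. The resulting rows form the matrix $(\mathrm{ReLU}(c_i/c_j-q))_{ij}$, which is triangular and non-singular. ∎

Thus the delay is at most $k$ if and only if $\boldsymbol\gamma^{(t+k)}\sqsubseteq\mathrm{WL}^t(\boldsymbol\nu)$ for all $t$. Once degrees are known, no further time is lost.

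**Lemma 3.3.** *Let $0<p<1$. If $\boldsymbol\ell\sqsubseteq\mathbf d$ and $\Gamma(\boldsymbol\ell)\sqsubseteq\mathbf d$, then $\Gamma(\boldsymbol\ell)\sqsubseteq\mathrm{WL}(\boldsymbol\ell)$.*

*Proof.* The vector $\mathbf y$ has a constant value $y_C$ on each class $C$ of $\boldsymbol\ell$. So $\Gamma(\boldsymbol\ell)_v$ determines $y_vy_C(\mathbf M\mathbf 1_C)_v=|N_G(v)\cap C|+p\,[v\in C]$. Take integer and fractional parts. ∎

## 4 The delay for arbitrary trade-off parameters

**Theorem 4.1.** *Fix $p\in[0,1]$.*

1. *If $p\notin\mathbb K_{\mathbb Q}$, then $\delta_p(n)=1$ for all $n\ge68$.*
2. *If $p\in\mathbb K_{\mathbb Q}\setminus\mathbb K_{\mathbb Z}$, then $\delta_p(n)\to\infty$ and $\delta_p(n)=O(n^{1/3}\log^{10/3}n)$.*
3. *If $p\in\mathbb K_{\mathbb Z}$, then $\delta_p(n)=\infty$ for all large $n$.*

The values $2^{-1/3}$, $1/2$ and $\sqrt2-1$ illustrate the three cases. The theorem follows from Propositions 4.2, 4.3 and 4.8.

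### 4.1 A delay of one step

**Proposition 4.2.** *There is a labelled forest with 68 vertices on which every $p$ has positive delay. Conversely, $\delta_p(n)\le1$ if $p\notin\mathbb K_{\mathbb Q}$, or if $p=1/l$ for a prime $l>n$.*

*Proof.* Let $v$ and $w$ be green vertices of degree 3. Give $v$ one red neighbour of degree 3 and two blue neighbours of degree 15. Do the same for $w$ with red and blue exchanged, and complete the degrees with green leaves. At both $v$ and $w$, the values of $\mathbf M\mathbf 1_C$ for red, blue and green are $1/4$, $1/4$ and $p/4$. So $\boldsymbol\gamma^{(1)}$ does not separate them, whereas $\mathrm{WL}(\boldsymbol\nu)$ does.

For the converse, suppose that $\Gamma(\boldsymbol\ell)_v=\Gamma(\boldsymbol\ell)_w$, and let $C$ be the $\boldsymbol\ell$-class of $v$. Put
$$x=\frac1{1+d_v}-\frac{[w\in C]}{1+d_w}.$$
Then $px$ is an integer combination of numbers $1/(y_uy_{u'})$. If $p\notin\mathbb K_{\mathbb Q}$, this forces $x=0$. If $p=1/l$, it forces $\operatorname{val}_l(x)\ge1$, and again $x=0$, since its numerator is less than $l$ in absolute value.

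Hence $\Gamma(\boldsymbol\ell)$ always refines both $\boldsymbol\ell$ and $\mathbf d$. Lemma 3.3 gives $\boldsymbol\gamma^{(t+1)}\sqsubseteq\mathrm{WL}^t(\boldsymbol\nu)$. ∎

The forest contradicts the assertion about (1) that follows Proposition 6.10 in [1]. The gap is in Lemma 6.11 there: rescaling two equal rows by different degree factors makes them distinct but linearly dependent. Proposition 6.10 itself remains true, because its class also contains the unnormalised networks.

### 4.2 Losing the labels

**Proposition 4.3.** *If $p\in\mathbb K_{\mathbb Q}$, then $\delta_p$ is unbounded. If $p\in\mathbb K_{\mathbb Z}$, then the delay on some labelled graph is infinite.*

*Proof.* Fix $k$. We first find a rooted graph $X$ and a vector $\mathbf z$, with every $z_v^2$ a positive rational, such that
$$\sum_{u\in N_X(v)}z_u=-pz_v\tag{2}$$
for all $v$ within distance $k$ of the root. Consider a non-zero component $a$ of $p$.

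- If $a^2$ is an integer, take a star with $a^2$ leaves. Put $1$ on the leaves and $-a$ on the centre.
- Otherwise take the path $0,1,\dots,k+1$ with root $0$. Put $z_0=1$, $z_1=-a$ and $z_{i+1}=-az_i-z_{i-1}$. Then $z_i\in\mathbb Qa^i$. Also $z_i\ne0$, since it is a monic integer polynomial in $-a$ and $a$ is not an algebraic integer.

These satisfy (2) with $a$ in place of $p$. Let $X$ be their Cartesian product and $\mathbf z$ the tensor product of their vectors. For $p=0$, take one vertex with value 1. If $p\in\mathbb K_{\mathbb Z}$, only stars occur and (2) holds everywhere.

Choose $N$ so that every $N/z_v^2$ is an integer exceeding $1+\deg_X(v)$. Take two copies of $X$, with vertices $v^+$ and $v^-$. For each $v$, add new vertices adjacent to just $v^+$ and $v^-$ until $1+d_{v^\pm}=N/z_v^2$. Let $f_{v^\pm}=\pm\operatorname{sign}(z_v)$, let $\mathbf f$ vanish on the new vertices, and let $\boldsymbol\nu$ encode $\mathbf f$. Then $(\mathbf Y^{-1}\mathbf f)_{v^\pm}=\pm z_v/\sqrt N$, so $(\mathbf M\mathbf f)_{v^\pm}=0$ wherever (2) holds.

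Exchanging the copies is a graph automorphism that fixes $\mathbf 1$ and $|\mathbf f|$. These two vectors and $\mathbf f$ span $F(\boldsymbol\nu)$. So $\boldsymbol\gamma^{(1)}$ agrees on $v^+$ and $v^-$ wherever (2) holds. By induction, using the same automorphism, $\boldsymbol\gamma^{(t)}$ agrees on them if (2) holds within distance $t-1$ of $v$.

At the root this gives $\boldsymbol\gamma^{(k+1)}\not\sqsubseteq\boldsymbol\nu$. For $p\in\mathbb K_{\mathbb Z}$, the same graph works for all $k$. ∎

**Corollary 4.4.** *If $0<p<1$ is rational with denominator $b$ and $\delta_p(n)\le k$, where $k\ge1$, then $b\ge n^{\Omega(1/k^2)}$. Some $p$ with $b\le2n$ has $\delta_p(n)\le1$.*

*Proof.* On the path above, $b^iz_i$ is an integer and $|z_i|\le2^i$. Taking $N=4\prod_i(b^iz_i)^2$ gives a graph with $b^{O(k^2)}$ vertices and delay greater than $k$. The second claim follows from Proposition 4.2 and Bertrand's postulate. ∎

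### 4.3 Recovering the degrees

Assume $p<1$. Let $\boldsymbol\pi^{(t)}$ be the result of applying $\Gamma^t$ to the constant labelling. Since $\Gamma$ preserves refinement, $\boldsymbol\pi^{(t+1)}\sqsubseteq\boldsymbol\pi^{(t)}$ and $\boldsymbol\gamma^{(t)}\sqsubseteq\boldsymbol\pi^{(t)}$. The spaces $F_t=F(\boldsymbol\pi^{(t)})$ therefore increase, and $\mathbf MF_t\subseteq F_{t+1}$.

The vector $\mathbf y$ solves the equations $((\mathbf I-\mathbf M)\mathbf y)_v=\theta/y_v$. We will follow Newton's method for these equations inside the spaces $F_t$. The next lemma bounds the cost of one iteration. It combines Agmon's cut-off argument [12] with Hopcroft's halving principle [13]. Put
$$k=\bigl\lceil(128\,n\log_2n/\theta)^{1/3}\bigr\rceil.$$

**Lemma 4.5.** *Let $\mathbf w\in F_s$ satisfy $0<\mathbf w\le\mathbf y$ entrywise. Let $\mathbf W=\operatorname{diag}(\mathbf w)$ and $\mathbf S=\mathbf W(\mathbf I-\mathbf M)\mathbf W+\theta\mathbf I$. Then $\mathbf S$ is invertible, and $\mathbf z=\mathbf S^{-1}\mathbf 1$ satisfies $\operatorname{dist}(\mathbf z,F_{s+jk})\le2^{-j}\sqrt n/\theta$ for all $j\ge0$.*

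*Proof.* With $a_v=w_v/y_v\in(0,1]$ we have
$$\mathbf S=\operatorname{diag}(\mathbf a)(\mathbf D-\mathbf A+\theta\mathbf I)\operatorname{diag}(\mathbf a)+\theta\mathbf I.\tag{3}$$
So all eigenvalues of $\mathbf S$ are at least $\theta$, and $\|\mathbf z\|\le\sqrt n/\theta$. It remains to show that $\operatorname{dist}(\mathbf z,F_{r+k})\le\frac12\operatorname{dist}(\mathbf z,F_r)$ for $r\ge s$.

Write $\mathbf z=\mathbf z_0+\dots+\mathbf z_{k+2}$, where $\mathbf z_0\in F_r$, $\mathbf z_i\in F_{r+i}\cap F_{r+i-1}^\perp$ for $1\le i\le k+1$, and $\mathbf z_{k+2}\perp F_{r+k+1}$. Since $\mathbf SF_t\subseteq F_{t+1}$ for $t\ge s$, we have $\langle\mathbf z_i,\mathbf S\mathbf z_j\rangle=0$ whenever $|i-j|\ge2$.

At step $r+i$, each class splits into one or more parts. Mark all its vertices outside one largest part, and let $N_i$ be the total number marked. The class of a marked vertex at least halves, so $\sum_iN_i\le n\log_2n$. For $1\le i\le k+1$, the vector $\mathbf z_i$ is constant on the parts and sums to zero on each old class. Hence the marked vertices carry at least half of its $1$-norm, and $\|\mathbf z_i\|_1\le2\sqrt{N_i}\,\|\mathbf z_i\|$.

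The matrix $\mathbf W^2+\theta\mathbf I$ preserves $F_{r+i}$, and the entries of $\mathbf W\mathbf M\mathbf W$ lie in $[0,1]$. For $1\le i\le k$ this gives
$$|\langle\mathbf z_i,\mathbf S\mathbf z_{i+1}\rangle|\le\|\mathbf z_i\|_1\|\mathbf z_{i+1}\|_1\le2(N_i+N_{i+1})\|\mathbf z_i\|\|\mathbf z_{i+1}\|.$$

Let $I$ consist of the $i\in\{1,\dots,k\}$ with $N_i+N_{i+1}\le4n\log_2n/k$. Then $|I|\ge k/2$. Put $\chi_i=|\{j\in I:j<i\}|/|I|$, $\mathbf g=\sum_i\chi_i\mathbf z_i$ and $\mathbf h=\sum_i\chi_i^2\mathbf z_i$. As $\chi_0=0$, we have $\langle\mathbf h,\mathbf S\mathbf z\rangle=\langle\mathbf h,\mathbf 1\rangle=0$. As $\chi_{k+1}=\chi_{k+2}=1$, we have $\|\mathbf g\|\ge\operatorname{dist}(\mathbf z,F_{r+k})$. Therefore
$$\begin{aligned}
\theta\operatorname{dist}(\mathbf z,F_{r+k})^2&\le\langle\mathbf g,\mathbf S\mathbf g\rangle-\langle\mathbf h,\mathbf S\mathbf z\rangle=-\sum_{i<j}(\chi_i-\chi_j)^2\langle\mathbf z_i,\mathbf S\mathbf z_j\rangle\\
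&=-\frac1{|I|^2}\sum_{i\in I}\langle\mathbf z_i,\mathbf S\mathbf z_{i+1}\rangle\le\frac{32\,n\log_2n}{k^3}\operatorname{dist}(\mathbf z,F_r)^2.
\end{aligned}$$
The last coefficient is at most $\theta/4$. ∎

**Proposition 4.6.** *For fixed $p<1$, we have $\boldsymbol\pi^{(T)}\sqsubseteq\mathbf d$ for some $T=O(n^{1/3}\log^{7/3}n)$.*

*Proof.* Let $\omega_t$ be the least ratio $y_u/y_v$ over vertices $u,v$ in a common class of $\boldsymbol\pi^{(t)}$. Suppose that $\omega=\omega_s<1$. Then $n^{-1/2}\le\omega\le1-1/(2n)$. Let $w_v$ be the minimum of $\mathbf y$ on the $\boldsymbol\pi^{(s)}$-class of $v$, and apply Lemma 4.5. Note that $\omega\le a_v\le1$.

By (3), the numbers $x_v=2\theta a_vz_v$ satisfy
$$((\mathbf D-\mathbf A)\mathbf x)_v+\theta(1+a_v^{-2})x_v=2\theta/a_v.$$
The first term is non-positive at a minimum of $\mathbf x$ and non-negative at a maximum. Hence $2\omega/(1+\omega^2)\le x_v\le1$ for all $v$.

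Take $j=\lceil3\log_2n\rceil+4$. Then $\mathbf Y\mathbf x=2\theta\mathbf W\mathbf z$ is within $1/(8n^2)$ of $F_{s+jk}$. For $u,v$ in a common class of $\boldsymbol\pi^{(s+jk)}$, it follows that $y_u\ge y_ux_u\ge y_vx_v-1/(4n^2)$. Thus
$$\omega_{s+jk}\ge\frac{2\omega}{1+\omega^2}-\frac1{4n^2}\ge\omega+\frac{\omega(1-\omega)}2.$$
So every $jk$ steps multiply $\omega/(1-\omega)$ by at least $3/2$. While $\omega<1$, this quantity lies between $n^{-1/2}$ and $2n$. Hence $\omega_T=1$ for some $T=O(k\log^2n)$. ∎

### 4.4 Recovering the labels

By the time degrees are known, the input labels may have been lost. They can be restored one layer at a time.

**Lemma 4.7.** *Let $p\in\mathbb K_{\mathbb Q}\setminus\mathbb K_{\mathbb Z}$ and $m=\lfloor\log_2n\rfloor+1$. If $\boldsymbol\lambda\sqsubseteq\Gamma(\boldsymbol\ell)$ and $\boldsymbol\lambda\sqsubseteq\mathbf d$, then $\mathrm{WL}^m(\boldsymbol\lambda)\sqsubseteq\boldsymbol\ell$.*

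*Proof.* Let $\mathbf f$ be the indicator of a class of $\boldsymbol\ell$. Let $\Lambda_i$ be the additive group generated by the numbers $(f_v-f_w)/y_v$ for which $\mathrm{WL}^i(\boldsymbol\lambda)$ agrees on $v$ and $w$.

Suppose that $\mathrm{WL}^{i+1}(\boldsymbol\lambda)$ agrees on $v$ and $w$. Then $y_v=y_w$ and $(\mathbf M\mathbf f)_v=(\mathbf M\mathbf f)_w$. Moreover, some bijection $u\mapsto u'$ between their neighbourhoods preserves $\mathrm{WL}^i(\boldsymbol\lambda)$, and hence degrees. So
$$p\,\frac{f_v-f_w}{y_v}=-\sum_{u\in N_G(v)}\frac{f_u-f_{u'}}{y_u}\in\Lambda_i.$$
Each generator lies on a line $\mathbb Q\sqrt s$, so $\Lambda_i$ contains the components of its elements. Consequently $a\Lambda_{i+1}\subseteq\Lambda_i$ for every component $a$ of $p$.

Choose a component with $a^2\notin\mathbb Z$ and a prime $l$ with $\operatorname{val}_l(a)\le-1/2$. If $\mathrm{WL}^m(\boldsymbol\lambda)$ agrees on $v$ and $w$ but $f_v\ne f_w$, then $a^m/y_v\in\Lambda_0$. This number has valuation at most $-m/2$. However, all elements of $\Lambda_0$ have valuation at least $-\frac12\log_2n$, a contradiction. ∎

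**Proposition 4.8.** *If $p\in\mathbb K_{\mathbb Q}\setminus\mathbb K_{\mathbb Z}$, then $\delta_p(n)=O(n^{1/3}\log^{10/3}n)$.*

*Proof.* Here $0<p<1$. With $T$ from Proposition 4.6, we have $\boldsymbol\gamma^{(t)}\sqsubseteq\mathbf d$ for all $t\ge T$. Applying Lemma 4.7 $T$ times gives $\mathrm{WL}^{mT}(\boldsymbol\gamma^{(T)})\sqsubseteq\boldsymbol\nu$. By Lemma 3.3,
$$\boldsymbol\gamma^{(T+mT+t)}\sqsubseteq\mathrm{WL}^{mT+t}(\boldsymbol\gamma^{(T)})\sqsubseteq\mathrm{WL}^t(\boldsymbol\nu).$$
So the delay is at most $(m+1)T$. ∎

## 5 The delay for rational trade-off parameters

**Theorem 5.1.** *For every rational $0<p<1$, we have $\delta_p(n)=n^{1/3+o(1)}$. Moreover, there are unlabelled graphs with at most $n$ vertices containing two adjacent vertices of different degrees that no $p$-GCN separates within $n^{1/3-o(1)}$ layers.*

By Proposition 4.8, only the second statement needs proof. We reduce it to an integer flow problem on fractions, select fractions with suitable prime factors, and then construct the flow.

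Let $b$ be the denominator of $p$, and let $B=4b$. A reduced fraction $\rho=r/s\in[2,8]$ is *admissible* if $\gcd(rs,B)=1$ and $\rho\equiv\pm1\pmod B$. For reduced fractions $\rho=r/s$ and $\rho'=r'/s'$, write
$$\det(\rho,\rho')=r's-rs'=ss'(\rho'-\rho).$$

### 5.1 From flows to graphs

A *balanced chain* of length $L$ consists of:

- disjoint, non-empty, finite sets $R_0,\dots,R_L$ of admissible fractions;
- an integer $c_\rho\ge1$ for each of these fractions;
- integers $a_{\rho\rho'}=a_{\rho'\rho}\ge0$, non-zero only between consecutive sets, with $\rho\rho'a_{\rho\rho'}\in\mathbb Z$.

For every $\rho\in R_0\cup\dots\cup R_{L-1}$ we require
$$\sum_{\rho'}a_{\rho\rho'}(\rho'-\rho)=(\theta+c_\rho)(\rho-1/\rho).\tag{4}$$

**Lemma 5.2.** *Suppose that in a balanced chain all $a_{\rho\rho'}$, all $c_\rho$ and all squared numerators are at most $\Delta$. Then some graph with $O(\Delta\sum_i|R_i|)$ vertices has two adjacent vertices of different degrees on which $\boldsymbol\pi^{(L-1)}$ agrees.*

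*Proof.* For $\rho=r/s$, choose $j\in\{1,\dots,b\}$ with $s^2j\equiv bp\pmod b$. Since $r^2\equiv s^2\pmod b$, both $e_\rho=s^2j/b-p$ and $\tilde e_\rho=r^2j/b-p$ are non-negative integers. They satisfy $\tilde e_\rho+p=\rho^2(e_\rho+p)$.

Take an even $N=O(\Delta)$ exceeding $64\Delta$. For each $\rho$, take two sets $X_\rho$ and $\tilde X_\rho$ of $N$ vertices. Insert regular graphs, bipartite where two sets are involved, as follows.

| Position | Degree |
|---|---|
| inside $X_\rho$ | $e_\rho$ |
| inside $\tilde X_\rho$ | $\tilde e_\rho$ |
| between $X_\rho$ and $\tilde X_\rho$ | $c_\rho$ |
| between $X_\rho$ and $X_{\rho'}$ | $a_{\rho\rho'}$ |
| between $\tilde X_\rho$ and $\tilde X_{\rho'}$ | $\rho\rho'a_{\rho\rho'}$ |

The values $y_\rho$ and $\tilde y_\rho$ of $\mathbf y$ on the two sets are given by
$$y_\rho^2=(e_\rho+p)+\theta+c_\rho+\sum_{\rho'}a_{\rho\rho'},\qquad\tilde y_\rho^2=\rho^2(e_\rho+p)+\theta+c_\rho+\rho\sum_{\rho'}\rho'a_{\rho\rho'}.$$
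So (4) says exactly that $\tilde y_\rho=\rho y_\rho$.

Let $V_\rho=X_\rho\cup\tilde X_\rho$. For $\rho\in R_i$ with $i\le L-2$, and for every $\rho'\ne\rho$,
$$\frac{e_\rho+p}{y_\rho^2}+\frac{c_\rho}{y_\rho\tilde y_\rho}=\frac{\tilde e_\rho+p}{\tilde y_\rho^2}+\frac{c_\rho}{y_\rho\tilde y_\rho},\qquad\frac{a_{\rho\rho'}}{y_\rho y_{\rho'}}=\frac{\rho\rho'a_{\rho\rho'}}{\tilde y_\rho\tilde y_{\rho'}}.$$
Hence $\mathbf M\mathbf 1_{V_\rho}$ and all $\mathbf M\mathbf 1_{V_{\rho'}}$ are constant on $V_\rho$. By induction on $t$, the labelling $\boldsymbol\pi^{(t)}$ is constant on $V_\rho$ whenever $\rho\in R_i$ and $i+t\le L-1$. Now take any edge between $X_\rho$ and $\tilde X_\rho$ with $\rho\in R_0$. ∎

### 5.2 Fractions in short intervals

The right-hand side of (4) has $rs$ in its denominator. A prime dividing $r$ can be cancelled using a nearby fraction that has this prime in its denominator, and vice versa. We therefore use fractions made mostly of small primes.

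Fix $0<\varepsilon<1/100$ and let $H\to\infty$. Constants may depend on $p$ and $\varepsilon$, and logarithms are natural. Put
$$\eta=\varepsilon2^{-2/\varepsilon-3},\qquad K=\lceil B/\eta\rceil,\qquad z=H^{1/(2K)},\qquad Z=H^\varepsilon.$$
Then $z^{2B}\le H^\eta\le Z$.

Let $\mathcal P$ be the set of products of $K$ distinct primes congruent to $1$ modulo $B$ in $(z/2,z]$. Define $\mathcal Q$ likewise with $(z/4,z/2]$. Their elements are at most $\sqrt H$. By the prime number theorem for progressions, both sets have size $H^{1/2-o(1)}$. Within each set, logarithms are at least $H^{-1/2}$ apart. The numbers $\log(\alpha/\beta)$, for $(\alpha,\beta)\in\mathcal P\times\mathcal Q$, are at least $1/H$ apart and lie in $[0,K\log4]$.

Let $C=K\log4+3+\log(2B+1)$, and put
$$\mathcal U=\{u\in\mathbb Z\cap[Z,e^CZ]:u\equiv1\bmod B\},\qquad J=[K\log4+1,\;C-1].$$
Call $x$ *$w$-rich* if at least $c\,wZ|\mathcal P||\mathcal Q|$ triples in $\mathcal P\times\mathcal Q\times\mathcal U$ satisfy $|\log(\alpha u/(\beta Z))-x|\le w$. Here $c>0$ is a sufficiently small constant.

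**Lemma 5.3.** *For large $H$, every $x\in J$ is $H^{-1/2}$-rich. Outside a set of measure at most $H^{-\eta}$, every $x\in J$ is $H^{\varepsilon-1}$-rich.*

The proof follows the Dirichlet polynomial method for smooth numbers in short intervals, as in Balog [14]. We use van der Corput's estimate [15, Theorems 5.9, 5.11 and 5.13]. It states that, for fixed $k\ge2$, if $f$ is real and smooth with $|f^{(k)}|\asymp\lambda$ on an interval of length $\asymp Z$, then summing over the integers of that interval gives
$$\sum_me^{2\pi if(m)}=O\bigl(Z\lambda^{1/(2^k-2)}+Z^{1-2^{2-k}}\lambda^{-1/(2^k-2)}\bigr).\tag{5}$$

*Proof.* Let $\mu_1$ and $\mu_2$ be the uniform probability measures on $\log\mathcal P$ and $-\log\mathcal Q$. Let $\xi$ put mass $1/Z$ on $\log(u/Z)$ for each $u\in\mathcal U$. Fix a smooth probability density $\psi$ supported in $[-\frac12,\frac12]$ with $\psi(0)>0$, and write $\psi_w(x)=\psi(x/w)/w$. For either value of $w$, define
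$$\phi=\mu_1*\mu_2*\xi*\psi_w*\psi_w,\qquad\bar\phi=\phi*\psi_{1/\sqrt Z}.$$
Consecutive atoms of $\xi$ are at most $B/Z$ apart. So $\xi*\psi_{1/\sqrt Z}\ge c_0$ on $[\frac12,C-\frac12]$ for a constant $c_0>0$, and thus $\bar\phi\ge c_0$ on $J$. The function $\psi_w*\psi_w$ is $O(1/w)$ and is supported in $[-w,w]$. Hence $x\in J$ is $w$-rich whenever $|\phi(x)-\bar\phi(x)|\le c_0/2$.

The Fourier transform of $\phi-\bar\phi$ is
$$\hat\mu_1(t)\hat\mu_2(t)\hat\psi(wt)^2\,h(t),\qquad\text{where }h(t)=\hat\xi(t)\bigl(1-\hat\psi(t/\sqrt Z)\bigr).$$
We claim that $h(t)=O(H^{-\eta})$ for $|t|\le H^2$. For $|t|\le Z^{1/4}$, the second factor of $h$ is $O(Z^{-1/4})$. Otherwise, choose an integer $2\le k\le2/\varepsilon+2$ with $Z^{-7/4}\le|t|Z^{-k}\le Z^{-3/4}$. Applying (5) to $f(m)=\frac t{2\pi}\log(1+Bm)$ gives $\hat\xi(t)=O(Z^{-2^{-k-1}})$, which proves the claim.

Since $w\ge1/H$ and $\hat\psi$ decays rapidly, the range $|t|>H^2$ contributes $O(H^{-2})$ to both estimates below.

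For $w=H^{-1/2}$, the spacing of the logarithms shows that the probability densities $\mu_i*\psi_w$ are bounded by $H^{o(1)}$. Fourier inversion, Cauchy-Schwarz and Plancherel give
$$\|\phi-\bar\phi\|_\infty=O\bigl(H^{-\eta}\|\mu_1*\psi_w\|_2\|\mu_2*\psi_w\|_2+H^{-2}\bigr)=o(1).$$
For $w=H^{\varepsilon-1}$, the probability density $\mu_1*\mu_2*\psi_w$ is likewise bounded by $H^{o(1)}$. Plancherel gives $\|\phi-\bar\phi\|_2^2\le H^{-2\eta+o(1)}$, and Chebyshev's inequality completes the proof. ∎

For reduced $\rho=r/s$, let $\kappa_\rho$ be the product of the distinct primes $l\le z$ dividing $rs$. Let $\tau_\rho=rs/\kappa_\rho$.

**Lemma 5.4.** *For large $H$ there are sets $R_0,\dots,R_L$ of admissible fractions, with $H^{1-2\varepsilon}\le L\le H$ and $|R_i|\le H^\varepsilon$, such that:*

*(a) every $\rho=r/s$ in them has $rs\le H^{1+5\varepsilon}$ and $\tau_\rho\le H^{5\varepsilon}$;*

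*(b) $0<\rho'-\rho=O(H^{-1/2})$ for $\rho\in R_i$ and $\rho'\in R_{i+1}$;*

*(c) each $R_i$ contains both residues $\pm1$ modulo $B$;*

*(d) each prime $l\le z$ with $l\nmid B$ divides a numerator and a denominator in each $R_i$;*

*(e) for each prime $l\nmid B$, each $R_i$ contains two fractions whose determinant is prime to $l$.*

*Proof.* We define at most $2z+2$ families of fractions, each of the form
$$\{g^j(m\alpha u/\beta)^{\pm1}:(\alpha,\beta,u)\in\mathcal P\times\mathcal Q\times\mathcal U\}.$$
The pair $(m,\pm)$ is $(1,+)$ for the first family and $(B-1,-)$ for the second. Both use $g=B+1$. For each prime $l\le z$ with $l\nmid B$, we add the two families $(l^{\varphi(B)},\pm)$, where $\varphi$ is Euler's function. These use a $g\in\{B+1,2B+1\}$ that is prime to $l$.

In each family, fix $j\in\mathbb Z$ so that the image of $J$ under $x\mapsto j\log g\pm(\log(mZ)+x)$ contains $[1,2]$. This is possible because $J$ has length at least $1+\log g$. We have $m\le Z$ and $g^{|j|}=O(mZ)$.

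Call $[x-w,x+w]\subseteq[1,2]$ *good* if the preimage of $x$ under each of these maps is $w$-rich. Cut $[1,2]$ into blocks of length $4H^{-1/2}$, discarding any remainder. By Lemma 5.3, the first half of every block is good.

For $w=H^{\varepsilon-1}$, the centres of intervals that are not good have measure at most $(2z+2)H^{-\eta}=o(1)$. So the centres of good intervals lying in the interiors of second halves have measure at least $1/3$. A maximal $3w$-separated set of such centres has at least $1/(18w)$ elements.

Let $I_0<\dots<I_L$ be these intervals together with the first halves. They are disjoint, and $H^{1-2\varepsilon}\le L\le H$. Any two consecutive ones lie in an interval of length $6H^{-1/2}$.

Put into $R_i$ one member of each family with logarithm in $I_i$. From the first family take two members, chosen as follows. Let $I_i$ have radius $w$. By richness, some $u$ occurs with at least $wH^{1-o(1)}\ge2$ pairs $(\alpha,\beta)$. Two of the corresponding numbers $\log(\alpha/\beta)$ differ by at most $H^{-1+o(1)}$. For these,
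$$0<|\alpha\beta'-\alpha'\beta|\le H^{o(1)}\le z.\tag{6}$$
We take $\rho_1=g^j\alpha u/\beta$ and $\rho_2=g^j\alpha'u/\beta'$.

Admissibility, the bound on $|R_i|$, (b) and (c) are immediate. Property (d) holds because $\beta$ is squarefree and $\varphi(B)\ge2$.

Each chosen $\rho$ is $(\alpha/\beta)^{\pm1}$ times a fraction whose numerator and denominator have product dividing $g^{|j|}mu=O(Z^4)$. Since $\alpha\beta\le H$ is a product of distinct primes at most $z$, the number $\tau_\rho$ divides $g^{|j|}mu$. This gives (a).

For $l\le z$, property (e) follows from (d). Let $l>z$. If $l\nmid u$, then $l\nmid\det(\rho_1,\rho_2)$ by (6). If $l\mid u$, then $l$ divides the numerator of $\rho_1$ but not that of the member of the second family. The determinant of these two fractions is then prime to $l$. ∎

### 5.3 Constructing the flow

Take the sets of Lemma 5.4. For $\rho\in R_i$ and $\rho'\in R_{i+1}$, we say that $\rho$ *sends* the amount $a_{\rho\rho'}(\rho'-\rho)$ to $\rho'$. We build the weights from zero by two moves.

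- Add $ss'$ to $a_{\rho\rho'}$. This sends $\det(\rho,\rho')$.
- Add $ss'/l$, where the prime $l\le z$ divides the numerator of one fraction and the denominator of the other. This sends $\det(\rho,\rho')/l$.

Both moves keep $a_{\rho\rho'}$ and $\rho\rho'a_{\rho\rho'}$ integral. All determinants are even, so the amount sent lies in $(2/\kappa_\rho)\mathbb Z\cap(2/\kappa_{\rho'})\mathbb Z$. Put $\Phi=H^{1+13\varepsilon}$.

**Lemma 5.5.** *Let $\rho\in R_i$ with $i<L$. Then $\rho$ can send to $R_{i+1}$ any total $x\in(2/\kappa_\rho)\mathbb Z$ with $x\ge\Phi$.*

*Proof.* By (a) and (b), the determinants $\det(\rho,\rho')$ with $\rho'\in R_{i+1}$ are positive and at most $E=H^{1/2+6\varepsilon}$.

Their greatest common divisor is 2. Indeed, (c) gives a $\rho'\equiv-\rho\pmod B$, for which $\gcd(\det(\rho,\rho'),B)=2$, and we have $4\mid B$. If a prime $l\nmid B$ divided all the determinants, then all vectors $(r',s')$ would be proportional modulo $l$ to the non-zero vector $(r,s)$. This contradicts (e).

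For each prime $l\mid\kappa_\rho$, property (d) supplies a move of the second kind, and its determinant is prime to $l$. Fewer than $l$ such moves remove $l$ from the denominator of the amount still to be sent. Together these moves send at most $zE$. What remains is an even integer of size at least $E^2$.

By Schur's bound [16], if $m_1\le\dots\le m_k$ are positive integers with greatest common divisor 1, then every integer at least $(m_1-1)(m_k-1)$ is a non-negative integer combination of them. Applying this to the halved determinants, we send the remainder by moves of the first kind. ∎

*Proof of Theorem 5.1.* Call the right-hand side of (4) the *source* of $\rho$. It equals
$$\frac{b\theta+bc_\rho}{\tau_\rho}\cdot\frac{r^2-s^2}{b}\cdot\frac1{\kappa_\rho}.$$
The middle factor is an even integer. Since $\gcd(b,\tau_\rho)=1$, the first factor is an integer for one residue class of $c_\rho$ modulo $\tau_\rho$. Choose the least $c_\rho$ in this class with $c_\rho\ge H^{1+16\varepsilon}$ if $\rho\in R_0$, and with $c_\rho\ge1$ otherwise.

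Every source now lies in $(2/\kappa_\rho)\mathbb Z$. Those in $R_0$ are at least $H^{1+16\varepsilon}$, and all others are positive and $O(H^{5\varepsilon})$. The sum of all sources is $O(H^{1+17\varepsilon})$.

The *load* of $\rho$ is its source plus the amounts it receives. Equation (4) says that $\rho$ sends exactly its load. We process $R_0,\dots,R_{L-1}$ in order. We maintain that every load in the current set is at least $\Phi$, and that their sum is at least $H^{1+16\varepsilon}$.

Some $\rho$ in the current set $R_i$ has load at least $H^{1+15\varepsilon}$. By moves of the first kind, it sends between $\Phi$ and $2\Phi$ to every member of $R_{i+1}$. This uses at most $2H^{1+14\varepsilon}$ and leaves at least $\Phi$. Every member of $R_i$ then sends its remaining load by Lemma 5.5. The invariant now holds for $R_{i+1}$, so we obtain a balanced chain.

No amount sent exceeds the sum of all sources, and $\rho'-\rho\ge1/(ss')\ge H^{-1-5\varepsilon}$. Hence $a_{\rho\rho'}=O(H^{2+22\varepsilon})$. The numbers $c_\rho$ and $r^2\le8rs$ are smaller than this bound. Lemma 5.2 therefore gives a graph with $O(H^{3+23\varepsilon})$ vertices.

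By Lemma 3.2, this graph has two adjacent vertices of different degrees that no $p$-GCN separates in its first $L-1\ge H^{1-2\varepsilon}-1$ layers. One round of WL separates them. Since $H$ is any large real number and $\varepsilon$ is arbitrarily small, the theorem follows. ∎

## 6 Conclusions

Degree normalisation can put a GCN one step ahead of WL. With a fixed rational trade-off parameter $0<p<1$, it can also leave the network $n^{1/3+o(1)}$ steps behind, and no more. The lower bound survives residual connections and vertex-wise perceptrons, since these keep the features of layer $t$ inside $F_t$. Allowing $p$ to have $\Theta(\log n)$ bits reduces the worst-case delay to one, and no choice of $p$ removes it.

One rate remains open. For irrational $p\in\mathbb K_{\mathbb Q}\setminus\mathbb K_{\mathbb Z}$, such as $1/\sqrt2$, we have shown that the delay is unbounded and at most $n^{1/3+o(1)}$, but we have no matching lower bound.

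## References

[1] F. Geerts, F. Mazowiecki, G. A. Pérez. Let's agree to degree: comparing graph convolutional networks in the message-passing framework. arXiv:2004.02593; ICML 2021. Statements and numbering refer to the arXiv version of April 2020.

[2] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR 2017.

[3] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI 2019.

[4] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[5] P. Meltzer, M. D. Gutierrez Mallea, P. J. Bentley. PiNet: a permutation invariant graph neural network for graph classification. arXiv:1905.03046.

[6] F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.

[7] T. Amir et al. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023.

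[8] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966.

[9] D. Kojelis, C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993.

[10] N. Dehmamy, A.-L. Barabási, R. Yu. Understanding the representation power of graph neural networks in learning graph topology. NeurIPS 2019.

[11] A. S. Besicovitch. On the linear independence of fractional powers of integers. J. London Math. Soc. 15, 1940.

[12] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.

[13] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.

[14] A. Balog. On the distribution of integers having no large prime factor. Astérisque 147–148, 1987.

[15] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, second edition. Oxford University Press, 1986.

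[16] A. Brauer. On a problem of partitions. Amer. J. Math. 64, 1942.
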